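# Feasible Portfolios of m Gaussian Arms: The Minimax Per-Arm Cost of Dimension Falls as 1/m²

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to screen $K$ strategies against $D$ criteria. Each arm is a $D$-dimensional Gaussian with known noise level $R$, and at least $m$ of the means lie in a given polyhedron $P$. The goal is a *feasible portfolio*: $m$ arms whose average mean is within distance $\epsilon$ of $P$. For $m\le K/2$, $\epsilon\le R$ and error probability $\delta\le 1/10$, we prove that the optimal fixed budget, in the worst case over polyhedra, is

$$\frac{R^2}{\epsilon^2}\Big(D+K+\frac{KD}{m^2}+\frac Km\log\frac1\delta\Big)$$

up to universal constants. Thus the dimension enters only additively once $m\ge\sqrt D$. In the same units, non-adaptive sampling needs at least order $KD/m$ pulls, and guaranteeing each returned arm separately needs at least order $KD$. If $\epsilon$ bounds the largest violation among $M$ constraints, the same results hold with $\min\{D,\log(eM)\}$ in place of $D$. For $\epsilon\le R/\min\{m,\sqrt D\}$, the Euclidean upper bound extends to unknown sub-Gaussian arms, up to a factor $\log(K/\delta)$.

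## 1 INTRODUCTION

An advertiser with hundreds of candidate bidding strategies and many business metrics wants a short experiment that selects a few strategies for a longer run. Katz-Samuels and Bagherjeiran [9] model this as *any-$m$ feasible arm identification*: find $m$ of $K$ arms whose $D$-dimensional means lie in a polyhedron. Their error bound contains a factor $5^D$. In the worst case it is therefore informative only when the budget exceeds a multiple of $KD/\epsilon^2$, which is enough to estimate every mean to accuracy $\epsilon$.

Must the number of strategies and the number of criteria multiply? We show that the answer depends on where the criteria are imposed. If every returned arm must be nearly feasible, they multiply in the worst case. But the selected strategies go on to share traffic, and targets for spend or clicks per auction often apply to the campaign as a whole. The relevant quantity is then the average of the $m$ selected means. We call the selected set a *portfolio*.

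Averaging $m$ independent estimates divides the variance by $m$. This suggests that $D/(m\epsilon^2)$ pulls per arm are needed, and non-adaptive designs do need that many. Our main result is that an adaptive algorithm gains a second factor of $m$, and that no algorithm gains more.

The result assumes Gaussian arms with known noise, at least $m$ feasible arms, and $m\le K/2$. It determines the minimax budget up to universal constants, jointly in the number of arms, the portfolio size, the dimension, the tolerance and the error probability $\delta\le1/10$. For $m\ge\sqrt D$, a typical arm is screened with a number of pulls that does not depend on $D$, and the dimension is paid for only once.

## 2 RELATED WORK

Feasible arm identification was introduced in [10] and its any-$m$ version in [9]. Both certify arms one at a time. Mixtures of vector-valued arms appear in [13, 16], which study identification as $\delta\to0$ on a fixed instance. That limit does not show the dimension terms studied here. We know of no earlier result on the tradeoff between portfolio size and dimension.

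For scalar arms, finding one nearly optimal arm costs order $K\epsilon^{-2}\log(1/\delta)$ [6, 12]. Zhou, Chen and Li [19] showed that finding $m\le K/2$ arms with a nearly optimal average costs order $K\epsilon^{-2}(1+\log(1/\delta)/m)$. This is the closest earlier bandit result, and our formula has the same form at $D=1$.

For a single Gaussian arm, Blanchard, Carpentier and Gutzeit [4] showed that testing membership in a convex set takes $O(D/\epsilon^2)$ samples. They also showed that the orthant requires order $D/(\epsilon^2\log^3D)$.

We borrow several tools:

- Steering an average toward a convex set goes back to Blackwell [3], and smoothed potentials are standard in online learning [1, 14].
- Rejection thresholds that move with the sample size appear in [7, 8].
- Our lower bound combines soft covering [18] with the neighborliness of random polytopes [5], in the quantitative form given by [15].
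- The sub-Gaussian extension uses a Poisson product estimator, as in [2], and van Handel's comparison theorem [17].

The new algorithmic step is to let the sampling noise of one candidate serve as the smoothing of the whole portfolio's potential.

## 3 SETUP

Write $[n]=\{1,\dots,n\}$, $|x|$ for the Euclidean norm, and $G$ for a standard Gaussian vector in $\mathbb R^D$. The letters $c,C$ denote positive universal constants.

A pull of arm $i\in[K]$ returns an independent draw from $N(\mu_i,R^2I_D)$, with $R$ known. Known covariances bounded by $R^2I_D$ reduce to this case by adding noise. The agent is given a nonempty polyhedron

$$P=\{x:a_j\cdot x\le b_j,\ j\in[M]\},\qquad |a_j|=1.$$

Arm $i$ is *feasible* if $\mu_i\in P$. After at most $T$ pulls, the agent returns a set $\widehat S$ of $m$ distinct arms. For such a set $S$, put $\mu_S=\frac1m\sum_{i\in S}\mu_i$.

We treat two measures of infeasibility $f$ together. Each comes with a seminorm $\|\cdot\|$ and an effective dimension $d$.

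- **Distance:** $f(x)=\operatorname{dist}(x,P)$, $\|x\|=|x|$, and $d=D$.
- **Violation:** $f(x)=\max_j(a_j\cdot x-b_j)_+$, $\|x\|=\max_j|a_j\cdot x|$, and $d=\min\{D,\log(eM)\}$.

In both cases $f$ is convex, vanishes on $P$, and is 1-Lipschitz for $\|\cdot\|$. Moreover $\|x\|\le|x|$ and $\mathbb E\|G\|\le w:=\sqrt{2d}$.

An algorithm is *$(\epsilon,\delta)$-correct* for $P$ if $\mathbb P(f(\mu_{\widehat S})>\epsilon)\le\delta$ whenever at least $m$ arms are feasible. Let $T^*$ be the least budget for which every $P$ admits such an algorithm. For distance, $P$ ranges over all polyhedra in $\mathbb R^D$. For violation, it ranges over those with at most $M$ constraints.

We use Gaussian concentration in the following form. If $g$ is $a$-Lipschitz, then $\mathbb Ee^{\lambda(g(G)-\mathbb Eg(G))}\le e^{\lambda^2a^2/2}$ for all $\lambda$. Consequently each tail at $x$ is at most $e^{-x^2/(2a^2)}$, and $\operatorname{Var}g(G)\le a^2$.

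## 4 ALGORITHM

**Background.** MD-APT-ANY [9] compares each empirical mean with $P$. After $n$ pulls, the plug-in value $f(\hat\mu_i)$ has fluctuations of order at most $R/\sqrt n$, but its bias can be of order $R\sqrt{d/n}$. The dimension enters through this bias, so we work with a quantity that can be estimated without bias.

**The Algorithm.** For $t\ge1$, $s\in\mathbb R^D$ and $v\ge0$, define

$$F_t(s;v)=t\,\mathbb E f\Big(\frac{s+\sqrt v\,G}{t}\Big),\qquad F_0(0;v)=w\sqrt v .$$

Set

$$n=\Big\lfloor\frac T{16K}\Big\rfloor,\quad n'=\Big\lfloor\frac T{2m}\Big\rfloor,\quad \tau^2=\frac{R^2}n,\quad \sigma^2=\frac{R^2}{n'},\quad v_t=\tau^2+(m-t)\sigma^2 .$$

The *state* $(t,s)$ consists of the number of accepted arms and an estimate of the sum of their means. The *marginal cost* of arm $i$ in this state is

$$\Delta_i=F_{t+1}(s+\mu_i;v_t)-F_t(s;v_t).$$

Each arm has a *tape* $X_{i,1},X_{i,2},\dots$ of averages of disjoint batches of $n$ pulls. A batch is drawn when first needed and is reused afterwards. The *score* of arm $i$ at level $\ell$ is

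$$y_{i,\ell}=4^{-\ell}\sum_{j=1}^{4^\ell}F_{t+1}(s+X_{i,j};\,v_t-\tau^2)-F_t(s;v_t).$$

Let $L$ be the least integer with $4^L\ge K/m$. Put $\eta=\epsilon/50$ and define the thresholds

$$u_{r,\ell}=2^r\eta\sum_{j=0}^{\ell}2^{-j/2}\in[\,2^r\eta,\ 4\cdot2^r\eta\,).$$

> **Algorithm 1** PORTFOLIO
>
> **Input:** $K$ arms, polyhedron $P$, size $m$, tolerance $\epsilon$, budget $T$.
>
> Start with $\widehat S=\emptyset$, $t=0$, $s=0$. For each pass $r=0,1,2,\dots$, test the arms $i\notin\widehat S$ in increasing order, as follows.
>
> 1. Compute $y_{i,0},\dots,y_{i,L}$ in order. At the first $\ell$ with $y_{i,\ell}>u_{r,\ell}$, stop and reject $i$ for this pass.
> 2. If $i$ is not rejected, add it to $\widehat S$. Let $Y_i$ be the average of $n'$ fresh pulls of $i$. Set $s\leftarrow s+Y_i$ and $t\leftarrow t+1$.
> 3. If $t=m$, return $\widehat S$.
>
> If the budget would be exceeded, return any $m$ arms.

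We count pulls only and treat the Gaussian integrals $F_t$ as available.

Let $\gamma$ be the average of the $m$ smallest values of $f(\mu_i)$. It is zero when $m$ arms are feasible.

**Theorem 1.** *Consider Gaussian arms, any polyhedron, either choice of $f$, any $m\le K$ and any $\epsilon>0$. Suppose that*

$$T\ge C\Big[K+\frac{R^2}{\epsilon^2}\Big(d+K+\frac{Kd}{m^2}\Big)\Big].$$

*Then, with probability at least $1-3\exp\big(-c\,mT\epsilon^2/(KR^2)\big)$, PORTFOLIO returns a set with $f(\mu_{\widehat S})\le\epsilon+20\gamma$.*

The next theorem shows that every term is necessary.

**Theorem 2.** *For Gaussian arms, either choice of $f$, $1\le m\le K/2$, $\epsilon>0$ and $0<\delta\le1/10$,*

$$T^*\asymp K+\frac{R^2}{\epsilon^2}\Big(d+K+\frac{Kd}{m^2}+\frac Km\log\frac1\delta\Big),$$

*with universal implied constants.*

The leading $K$ is absorbed when $\epsilon\le R$. The guarantee concerns the portfolio, and an individual returned arm may be far from feasible.

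**Intuition for PORTFOLIO.** By convexity, adding a feasible arm never increases the potential, whatever has been accepted before. Conversely, an arm that barely increases the potential is safe to accept, whether or not it is feasible. Each test therefore concerns a single number, $\Delta_i$.

The noise in a batch supplies exactly the smoothing that is left out of the score, so the score is unbiased. This noise is never added to $s$. The smoothing error $\tau w$ is paid once for the whole portfolio and then divided by $m$. Requiring $\tau w/m\lesssim\epsilon$ gives $n\gtrsim R^2d/(m^2\epsilon^2)$.

**Comparison with MD-APT-ANY and uniform allocation.** Both the portfolio criterion and adaptivity are needed for this gain. Also, up to logarithms, the $1/m^2$ rate cannot be improved even when each metric simply has its own threshold.

**Theorem 3.** *Under the assumptions of Theorem 2, the following hold.*

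1. *For some $P$ in the class defining $T^*$, returning $m$ arms that each satisfy $f(\mu_i)\le\epsilon$, with probability $1-\delta$ whenever $m$ arms are feasible, requires $T\ge cR^2Kd/\epsilon^2$.*
2. *For some $P$ in that class, an $(\epsilon,\delta)$-correct algorithm with deterministic numbers of pulls fixed in advance requires $T\ge cR^2Kd/(m\epsilon^2)$.*
3. *Let $f$ be the distance to the orthant $(-\infty,0]^D$, and let $D\ge Cm\log K$. Every $(\epsilon,\delta)$-correct algorithm requires $T\ge cR^2KD/(m^2\epsilon^2\log^3D)$.*

By part 1, the linear dependence on $D$ that the factor $5^D$ imposes in [9] is unavoidable for arm-by-arm guarantees in the worst case.

For an example, take distance, $K=D=m^2\ge4$, $\epsilon\le R$ and $\delta=1/10$. In units of $R^2/\epsilon^2$, arm-by-arm guarantees need at least order $D^2$ pulls, and uniform allocation needs at least order $D^{3/2}$. PORTFOLIO needs order $D$.

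**Unknown noise.** The score above uses the noise law. A different score avoids this when the tolerance is small.

**Theorem 4.** *Suppose the arms have unknown laws satisfying $\mathbb Ee^{u\cdot(X-\mu_i)}\le e^{R^2|u|^2/2}$ for all $u$, with $R$ known. Let $f$ be the distance to any polyhedron, $\epsilon\le R/\min\{m,\sqrt D\}$ and $\delta\le1/10$. There is an $(\epsilon,\delta)$-correct algorithm with budget*

$$C\,\frac{R^2}{\epsilon^2}\Big[D+K\Big(1+\frac D{m^2}\Big)\log\frac K\delta\Big].$$

## 5 PROOFS

### 5.1 The Upper Bound

**Lemma 1.** *For $t\ge1$, the function $F_t(\cdot;v)$ is convex and 1-Lipschitz, and $F_t(s;v)\ge tf(s/t)$. In any fixed state, $\Delta_i\le f(\mu_i)$, and $\xi_\ell=y_{i,\ell}-\Delta_i$ satisfies*

$$\mathbb P(\pm\xi_\ell>x)\le\exp\big(-4^\ell x^2/(2\tau^2)\big)\qquad(x\ge0).\tag{1}$$

*Proof.* The first claims follow from the properties of $f$ and Jensen's inequality. For $t\ge1$, convexity gives

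$$(t+1)f\Big(\frac{z+\mu_i}{t+1}\Big)\le tf\Big(\frac zt\Big)+f(\mu_i).$$

Taking $z=s+\sqrt{v_t}\,G$ and averaging gives $\Delta_i\le f(\mu_i)$. For $t=0$, use $\mathbb Ef(\mu_i+\sqrt v\,G)\le f(\mu_i)+w\sqrt v$.

Variances of independent Gaussians add, so

$$\mathbb EF_{t+1}(z+\sqrt{v'}\,G;\,v)=F_{t+1}(z;\,v+v').\tag{2}$$

Since $X_{i,j}\sim N(\mu_i,\tau^2I)$, the score has mean $\Delta_i$. It is an average of $4^\ell$ independent $\tau$-Lipschitz functions of standard Gaussians, which gives (1). ∎

We analyze the run without the budget cap. It terminates, because only finitely many scores can occur and the thresholds tend to infinity.

Fix a set $S^*$ of $m$ arms with $\sum_{i\in S^*}f(\mu_i)=m\gamma$. Give the test of arm $i$ in pass $r$ a *charge* $Z_{i,r}$. It is the largest of the following values that applies, or zero if none does:

- (a) $4^\ell m/K$, if $i$ is rejected at a level $\ell\ge1$;
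- (b) $2^{r+1}$, if $i\in S^*$ is rejected and $2^r\eta\ge2f(\mu_i)$;
- (c) $(\Delta_i/\eta-5\cdot2^r)_+$, if $i$ is accepted.

A test that does not take place has charge zero. Let $Z_i=\max_rZ_{i,r}$, and put $\theta=\eta/\tau$ and $\lambda=\theta^2/100$.

**Lemma 2.** *If $\theta$ exceeds a universal constant, then $\mathbb P(\sum_iZ_i>3m)\le e^{-\lambda m}$.*

*Proof.* **One test.** Let $\alpha_{i,r}$ be the supremum, over fixed states, of $\mathbb E[e^{\lambda Z_{i,r}}-1]$ when the test is run on a fresh tape. We bound the contribution of each kind of charge.

(a) Rejection at level $\ell\ge1$ implies $\xi_\ell-\xi_{\ell-1}>g:=2^{r-\ell/2}\eta$. Hence $\xi_\ell>g/3$ or $\xi_{\ell-1}<-2g/3$. By (1), this has probability at most $2\exp(-4^r2^\ell\theta^2/18)$. The charge $z=4^\ell m/K$ is less than 4, so $e^{\lambda z}-1\le\lambda ze^{4\lambda}$. Since $4\lambda\le4^r2^\ell\theta^2/50$, the contribution is at most

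$$\frac{\lambda m}K\sum_{\ell\ge1}2\cdot4^\ell\exp(-4^r2^\ell\theta^2/30).$$

(b) Here $\Delta_i\le2^{r-1}\eta$, so rejection requires $\xi_\ell>2^{r-1}\eta$ for some $\ell$. The contribution is at most

$$\mathbf 1\{i\in S^*\}\sum_{\ell\ge0}\exp\big(4^r\theta^2/50-4^{r+\ell}\theta^2/8\big).$$

(c) The state determines $z=\Delta_i/\eta-5\cdot2^r$. If $z>0$, acceptance requires $\xi_L<-(z+2^r)\eta$. The contribution is at most

$$\exp\big(\lambda z-4^L(z+2^r)^2\theta^2/2\big)\le\exp(-4^{L+r}\theta^2/2)\le\frac mK\cdot\frac2{4^r\theta^2}.$$

Summing over $r$, for all sufficiently large $\theta$ we get

$$\sum_r\alpha_{i,r}\le\lambda\big(m/K+\mathbf 1\{i\in S^*\}\big).\tag{3}$$

**Reuse of tapes.** Draw all the $Y_i$ in advance and condition on them. Put $h_{i,r}=e^{\lambda Z_{i,r}}-1\ge0$. Then

$$e^{\lambda\sum_iZ_i}\le\prod_i\Big(1+\sum_rh_{i,r}\Big)=\sum_{I\subseteq[K]}\ \sum_{(r_i)_{i\in I}}\ \prod_{i\in I}h_{i,r_i}.$$

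Fix $I$ and $(r_i)$. Consider a modified run in which each $i\in I$ is rejected in every pass before $r_i$ without its tape being read.

If $\prod_{i\in I}h_{i,r_i}>0$ in the true run, then every test $(i,r_i)$ took place. Each $i\in I$ was therefore rejected in all earlier passes, and the two runs have the same states and decisions. So the product in the true run is at most the product in the modified run.

In the modified run, the tape of $i\in I$ is independent of everything before test $(i,r_i)$. These tests occur in a deterministic order. Conditioning successively, starting from the last, bounds the expected product by $\prod_{i\in I}\alpha_{i,r_i}$. With (3),

$$\mathbb Ee^{\lambda\sum_iZ_i}\le\prod_i\Big(1+\sum_r\alpha_{i,r}\Big)\le e^{2\lambda m}.$$

Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Since $T\ge16K$, we have $\tau^2\le32KR^2/T$, $\sigma^2\le4mR^2/T$ and $\sigma\le\tau$. In particular $\theta^2\ge cT\epsilon^2/(KR^2)$, so Lemma 2 applies. Suppose that $\sum_iZ_i\le3m$.

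**Budget.** The accepted arms use $m4^L<4K$ batches. Any other arm uses at most $1+KZ_i/m$ batches, by (a). The total number of pulls is at most $8Kn+mn'\le T$, so the cap does not interfere.

**Marginal costs.** Let $r_i$ be the pass in which $i\in\widehat S$ is accepted. Choose a bijection $i\mapsto i'$ from $\widehat S$ to $S^*$ that fixes their intersection. If $r_i\ge1$, then $i'$ was rejected in pass $r_i-1$. By (b),

$$2^{r_i}\le\max\{1,\ Z_{i'},\ 4f(\mu_{i'})/\eta\}.$$

Thus $\sum_{i\in\widehat S}2^{r_i}\le4m+4m\gamma/\eta$. By (c), the marginal costs at acceptance satisfy

$$\sum_{i\in\widehat S}\Delta_i\le23m\eta+20m\gamma.\tag{4}$$

**Potential.** Let $s_t$ be the value of $s$ after $t$ acceptances, and put $\Phi_t=F_t(s_t;v_t)$. If $i$ is accepted next, then $\Phi_{t+1}-\Phi_t=\Delta_i+\zeta_t$, where

$$\zeta_t=F_{t+1}(s_t+Y_i;v_{t+1})-F_{t+1}(s_t+\mu_i;v_t).$$

The sample $Y_i\sim N(\mu_i,\sigma^2I)$ is fresh. By (2) and Gaussian concentration, the conditional expectation of $e^{a\zeta_t}$ is at most $e^{a^2\sigma^2/2}$ for all $a>0$. Also, $E:=s_m-m\mu_{\widehat S}$ has law $N(0,m\sigma^2I)$. Hence each of the inequalities

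$$\sum_t\zeta_t\le m\eta,\qquad\|E\|\le\sqrt m\,\sigma w+m\eta\tag{5}$$

fails with probability at most $\exp(-m\eta^2/(2\sigma^2))\le e^{-\lambda m}$.

We have $\Phi_0\le w(\tau+\sqrt m\,\sigma)$, and Lemma 1 gives $mf(\mu_{\widehat S})\le\Phi_m+\|E\|$. So (4) and (5) yield

$$f(\mu_{\widehat S})\le\frac{w\tau}m+\frac{2w\sigma}{\sqrt m}+25\eta+20\gamma.\tag{6}$$

The first two terms are at most $8R\sqrt{Kd/(m^2T)}$ and $4R\sqrt{2d/T}$. For large $C$, each is at most $\epsilon/4$. Finally $25\eta=\epsilon/2$, and the total failure probability is at most $3e^{-\lambda m}$. ∎

### 5.2 The Lower Bound

Rescale so that $R=1$, and assume $m\le K/2$ and $\delta\le1/10$. For a prior $\pi$ on $\mathbb R^D$, let $Q_\pi^n$ be the law of $n$ pulls of an arm whose mean is drawn once from $\pi$.

**Lemma 3.** *Draw $m$ "good" means from a prior $\pi_+$ supported in $P$, and $K-m$ "bad" means from a prior $\pi_-$, all independently. Suppose that:*

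1. *with probability at least $0.99$, every portfolio $S$ containing at least $m/3$ bad arms has $f(\mu_S)>\epsilon$;*
2. *$\mathrm{TV}(Q^n_{\pi_+},Q^n_{\pi_-})\le0.01$ for an integer $n\ge0$.*

*Then every $(\epsilon,\delta)$-correct algorithm has $T\ge K(n+1)/25$.*

*Proof.* Precede the algorithm by a uniformly random relabeling of the arms. Let $\mathbb P_k$ be the law of the run when arms $1,\dots,k$ are good and the others are bad.

Under $\mathbb P_{m-1}$, arms $m,\dots,K$ are exchangeable. So arm $m$ is pulled at most $2T/K$ times in expectation, and arms $m$ and $m+1$ are returned with equal probability.

Couple $\mathbb P_{m-1}$ and $\mathbb P_m$ so that they share all randomness except the observations of arm $m$. The first $n$ of those can be made to agree with probability at least $0.99$. By Markov's inequality, the runs then differ with probability at most

$$\chi=0.01+\frac{2T}{K(n+1)}.$$

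Under $\mathbb P_m$, let $p_+$ and $p_-$ be the probabilities that a given good arm and a given bad arm are returned. The coupling gives $p_+-p_-\le2\chi$. The identity $mp_++(K-m)p_-=m$ gives $p_-\le1-p_+$. Hence $p_+\le\frac12+\chi$.

With probability at least $0.89$, more than $2m/3$ of the returned arms are good. Therefore $p_+>0.59$ and $\chi>0.09$, which proves the claim. ∎

We now need two priors that look alike after $n$ pulls, although sparse averages of bad means stay away from $P$.

**Lemma 4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $d=\min\{D,\log(eM)\}$, let $k\ge1$ be an integer with $d\ge C_0k$, and put $n=\lfloor c_0d/(k^2\epsilon^2)\rfloor$. There exist a polyhedron $P$ with at most $M$ constraints, points $g_1,\dots,g_N\in P$, and points $h_1,\dots,h_N$ such that:*

1. *every convex combination of these $2N$ points that uses at most $k$ of the $h_j$, and gives them total weight at least $1/3$, has violation greater than $\epsilon$;*
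2. *the uniform priors $\pi_+$ on the $g_j$ and $\pi_-$ on the $h_j$ satisfy $\mathrm{TV}(Q^n_{\pi_+},Q^n_{\pi_-})\le0.01$.*

*Proof.* Put

$$\kappa=10^{-6},\quad c_0=\frac\kappa{2048},\quad N=\lfloor e^{\kappa d/k}\rfloor,\quad\rho=\frac18\sqrt{\frac Dk},\quad a=\frac{4\epsilon}\rho .$$

Let $X$ be the matrix with independent standard Gaussian columns $x_1,\dots,x_N,x'_1,\dots,x'_N\in\mathbb R^D$. Set $g_j=ax_j$ and $h_j=ax'_j$.

**Separation.** Theorem 1 of [15], for identity covariance, states that with probability at least $1-Ce^{-cD}$,

$$|Xz|\ge\tfrac14\sqrt D\,|z|-9\sqrt{\log(2N)}\,\|z\|_1\qquad\text{for all }z\in\mathbb R^{2N}.\tag{7}$$

For large $C_0$ this probability is at least $3/4$, and $\log(2N)\le2\kappa D/k$.

Assume (7), and let $J\subseteq[N]$ with $1\le|J|\le k$. The difference between a point of $\operatorname{conv}\{x'_j:j\in J\}$ and a point of $5\operatorname{conv}\{\pm x_j:j\in[N]\}$ equals $Xz$ for some $z$ with $|z|\ge k^{-1/2}$ and $\|z\|_1\le6$. Since $54\sqrt{2\kappa}<1/8$, the two convex sets are at distance at least $\rho$. So there is a unit vector $u_J$ with

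$$\min_{j\in J}u_J\cdot x'_j\ge5\beta_J+\rho,\qquad\text{where }\beta_J=\max_{j\in[N]}|u_J\cdot x_j|.$$

Define $P$ by the constraints $u_J\cdot x\le a\beta_J$. It contains every $g_j$. For large $C_0$, it has at most $N^k\le(eM)^\kappa\le M$ constraints.

Consider a combination $x$ as in part 1, with weight $p\ge1/3$ on $\{h_j:j\in J\}$. Then

$$u_J\cdot x\ge a\big[p(5\beta_J+\rho)-(1-p)\beta_J\big]\ge a\beta_J+a\rho/3.$$

Its violation is at least $4\epsilon/3$.

**Indistinguishability.** The sample mean is sufficient. Given the mean $ax$, the sample mean multiplied by $\sqrt n$ has the density $\phi_x$ of $N(\sqrt\omega\,x,I)$, where $\omega=na^2$. Our choices give $\omega D\le\kappa d/(2k)$.

The average of $\phi_x$ over standard Gaussian $x$ is the density $\bar\phi$ of $N(0,(1+\omega)I)$. Independence of the columns and a Gaussian integral give

$$\mathbb E\int\frac{(N^{-1}\sum_j\phi_{x_j}-\bar\phi)^2}{\bar\phi}\le\frac1N\,\mathbb E\int\frac{\phi_{x_1}^2}{\bar\phi}=\frac{(1+\omega)^D}N\le\frac{e^{\kappa d/(2k)}}N.$$

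The same bound holds for the $x'_j$. By Cauchy–Schwarz and the triangle inequality, the expected total variation in part 2 is at most $(e^{\kappa d/(2k)}/N)^{1/2}$. This is below $1/400$ for large $C_0$. Part 2 then holds with probability at least $3/4$, so some realization satisfies both parts. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound it suffices to treat violation, since distance is at least violation and we may take $M\ge e^D$. We prove each term separately.

**The terms $K$ and $K/\epsilon^2$.** Take $P=\{x:x_1\le0\}$. Let $\pi_+$ and $\pi_-$ be point masses at $0$ and $4\epsilon e_1$. By Pinsker's inequality, Lemma 3 applies with $n=\lfloor(200\epsilon)^{-2}\rfloor$. Hence $T^*\ge cK\max\{1,\epsilon^{-2}\}$.

**The term $Kd/(m^2\epsilon^2)$.** If $d<C_0m$, the previous bound covers it. Otherwise apply Lemma 3 to the priors of Lemma 4 with $k=m$.

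**The term $d/\epsilon^2$.** We may assume $d\ge2C_0$. Use Lemma 4 with $k=2$, and draw $g\sim\pi_+$ and $h\sim\pi_-$ independently. Choose two disjoint groups of $m$ arms. Give every arm of one group the mean $g$, every arm of the other group the mean $h$, and all remaining arms the mean $h_1$.

A successful portfolio takes more than $2m/3$ arms from the group with mean $g$, so it identifies that group. If the two groups receive at most $n$ pulls in total, the laws of the run under the two assignments are within $0.02$ in total variation. The two success probabilities then sum to at most $1.02$, which contradicts correctness. Thus $T^*\ge n+1\ge c_0d/(4\epsilon^2)$.

**The confidence term.** For $\delta>2^{-8}$ it is covered by $K/\epsilon^2$, so let $\delta\le2^{-8}$. Take $P=\{x:x_1\le0\}$ and form $k=\lfloor K/m\rfloor\ge2$ disjoint groups of $m$ arms.

Run the algorithm with all means equal to $4\epsilon e_1$. Let $t_j$ be the expected number of pulls of group $j$. Let $p_j$ be the probability that more than half of the output lies in group $j$. The average over $j$ of $p_j+kt_j/(4T)$ is at most $1/k+1/4\le3/4$. So some $j$ has $p_j\le3/4$ and $t_j\le3T/k$.

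Change the means in this group to $0$. By correctness, the event defining $p_j$ now has probability at least $1-\delta$. The chain rule and data processing for relative entropy (see [11, Lemma 1]) give

$$8\epsilon^2t_j\ge(1-p_j)\log\frac1\delta-\log2\ge\frac18\log\frac1\delta.$$

Hence $T^*\ge cK\log(1/\delta)/(m\epsilon^2)$. ∎

### 5.3 The Comparisons

*Proof of Theorem 3.* Again take $R=1$.

**Part 1.** Consider an instance with $K-m+1\ge2$ arms, at least one of them feasible. Add $m-1$ simulated feasible arms. Any output of size $m$ contains an original arm. So an algorithm as in part 1 solves the portfolio problem of size one on the original arms. By Theorem 2, this costs at least $c(K-m+1)d/\epsilon^2$ for some $P$.

**Part 2.** If $d<2C_0$, use the bound $cK/\epsilon^2$. Otherwise repeat the proof of the term $d/\epsilon^2$, forming the two groups from the $2m$ least-sampled arms. They receive at most $2mT/K$ pulls, so $2mT/K\ge c_0d/(4\epsilon^2)$.

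**Part 3.** Put

$$p=\lceil\log_2(100D)\rceil,\qquad a=\frac{26p^2m\epsilon}{\sqrt D},\qquad n=\Big\lfloor\frac p{4ea^2}\Big\rfloor.$$

We use the moment-matching lemma stated in [4, (6.5)]. It gives laws $\nu_+$ on $[-a,0]$ and $\nu_-$ on $[-a,0]\cup\{a/(4p^2)\}$ that have the same first $p$ moments, with $\nu_-(\{a/(4p^2)\})\ge1/2$.

Let $\pi_\pm$ have independent coordinates. Each coordinate is *active* with probability $1/m$, in which case it is drawn from $\nu_\pm$. Otherwise it is zero.

Expand the Gaussian likelihood ratio in Hermite polynomials and apply Cauchy–Schwarz. Since the first $p$ moments agree, the total variation in one coordinate after $n$ pulls is at most

$$\Big(\sum_{j>p}\frac{(na^2)^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>p}4^{-j}\Big)^{1/2}\le2^{-p}.$$

Summing over coordinates verifies condition 2 of Lemma 3.

Fix a portfolio with at least $m/3$ bad arms. Call a coordinate *exposed* if exactly one arm of the portfolio is active there and its value is $a/(4p^2)$. Coordinates are exposed independently, each with probability at least $\frac16(1-\frac1m)^{m-1}\ge\frac1{6e}$. So at least $D/40$ are exposed, except with probability $e^{-cD}$. In that case the portfolio's distance to the orthant is at least

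$$\sqrt{D/40}\cdot\frac a{4p^2m}>\epsilon.$$

A union bound over at most $K^m$ portfolios verifies condition 1. Lemma 3 gives $T\ge cKD/(m^2\epsilon^2p^3)$. ∎

### 5.4 Sub-Gaussian Arms

**Lemma 5.** *Let $h:\mathbb R^D\to\mathbb R$ be 1-Lipschitz, and put $H(x)=\mathbb Eh(x+\sqrt v\,G)$. Let $X_1,X_2,\dots$ be i.i.d. with mean $\mu$, and let $N$ be an independent Poisson variable with mean $n$. Fix $z\in\mathbb R^D$, and suppose that*

$$B:=\tfrac1n\,\mathbb E(X_1-z)(X_1-z)^\top\preceq\tau^2I,\qquad0<\tau^2\le v.$$

*Then the estimator*

$$\widehat H=\Big[\prod_{l=1}^N\Big(1+\frac{(X_l-z)\cdot\nabla}n\Big)H\Big](z)$$

*has mean $H(\mu)$ and variance at most $\tau^2$. Here the derivatives act on $H$ only.*

*Proof.* First let $h$ be any smooth compactly supported function, and write $h(x)=\int e^{i\omega\cdot x}\tilde h(\omega)\,d\omega$. Then

$$\widehat H=\int\tilde h(\omega)e^{-v|\omega|^2/2}\,W(\omega)\,d\omega,\qquad W(\omega)=e^{i\omega\cdot z}\prod_{l\le N}\Big(1+\frac{i\omega\cdot(X_l-z)}n\Big).$$

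The identity $\mathbb E\prod_{l\le N}\psi(X_l)=\exp(n(\mathbb E\psi(X_1)-1))$ gives

$$\mathbb EW(\omega)=e^{i\omega\cdot\mu},\qquad\mathbb EW(\omega)\overline{W(\omega')}=e^{i(\omega-\omega')\cdot\mu+\omega^\top B\omega'}.$$

The process $\exp(i\omega\cdot(\mu+B^{1/2}G)+\omega^\top B\omega/2)$ has these same moments. Fubini's theorem applies because $B\preceq vI$. So $\widehat H$ has the same first two moments as

$$U=\mathbb E\big[h(\mu+B^{1/2}G+(vI-B)^{1/2}G')\mid G\big],$$

where $G'$ is an independent copy of $G$. In particular, $\mathbb E\widehat H^2\le\mathbb Eh(\mu+\sqrt v\,G)^2$.

Now approximate a Lipschitz $h$ in $L^2(N(\mu,vI))$ by smooth compactly supported functions. By Cauchy–Schwarz, every derivative of the smoothed functions converges at $z$, so the estimators converge almost surely. By the last inequality, applied to differences, they also converge in $L^2$. The moment identities therefore hold for $h$. Finally, $U$ has mean $H(\mu)$ and is a $\tau$-Lipschitz function of $G$. ∎

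We also use the following result [17, Theorem 1.1]. There is a universal constant $c_*$ such that, if $V$ is centered and $\mathbb P(|u\cdot V|>x)\le2e^{-x^2/2}$ for all unit $u$ and all $x\ge0$, then $\mathbb E\psi(V)\le\mathbb E\psi(c_*G)$ for every convex $\psi$.

*Proof of Theorem 4.* Put $q=1+\sqrt D/m$, $\eta=\epsilon/50$ and $\tau=\eta/(5q)$. Let $n'$ be the least positive integer for which $\sigma:=c_*R/\sqrt{n'}$ satisfies

$$\sigma^2\big(D+\log(3/\delta)\big)\le m\eta^2/2.$$

Define $v_t$, the state and $\Delta_i$ as before, and put $n=\lceil2R^2/\tau^2+7R\sqrt D/\tau\rceil$.

**Scores.** To estimate $\Delta_i$, let $z$ be the average of $n$ fresh pulls. With probability at least $0.95$, we have $|z-\mu_i|^2\le20R^2D/n$. In that case

$$B\preceq\frac{R^2+|z-\mu_i|^2}n\,I\preceq\tau^2I.$$

Apply Lemma 5 to further fresh pulls, with $h(x)=F_{t+1}(s+x;0)$ and $v=v_t$, and subtract $F_t(s;v_t)$. If $N>20n$, return an arbitrary value without sampling further.

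By the Markov and Chebyshev inequalities, the result is within $5\tau\le\eta$ of $\Delta_i$ with probability at least $0.86$. The median of $O(\log(K/\delta))$ independent copies is within $\eta$ with probability at least $1-\delta/(3K)$.

**Selection.** Make one pass through the arms. Accept an arm if its median is at most $\eta$, update $s$ with $n'$ fresh pulls, and stop after $m$ acceptances. If fewer are accepted, return any $m$ arms.

With probability at least $1-\delta/3$, all the medians are accurate. Every feasible arm tested is then accepted, so there are $m$ acceptances, each with $\Delta_i\le2\eta$. Thus (4) holds with $\gamma=0$.

**Updates.** For $a>0$, the functions $e^{aF_{t+1}(s+\cdot\,;v_{t+1})}$ and $e^{a|\cdot|}$ are convex. Conditionally on the past, $Y_i-\mu_i$ is sub-Gaussian with parameter $R/\sqrt{n'}$. The sum $E$ of at most $m$ such martingale differences is sub-Gaussian with parameter $R\sqrt{m/n'}$.

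The comparison theorem therefore gives the same upper bounds on moment generating functions as in the Gaussian case. Each inequality in (5) fails with probability at most $\exp(-m\eta^2/(2\sigma^2))\le\delta/3$. Now (6) gives $f(\mu_{\widehat S})\le\eta+2\eta+25\eta<\epsilon$.

**Budget.** The assumption on $\epsilon$ gives $\sqrt D\le Rq/\epsilon$, so $n=O(R^2q^2/\epsilon^2)$. The algorithm uses at most $mn'+O(Kn\log(K/\delta))$ pulls, which is within the stated bound. ∎

## 6 CONCLUSION

For Gaussian arms with at least $m\le K/2$ feasible means, we determined the minimax budget for finding a feasible portfolio up to universal constants. In the worst case over polyhedra, and in units of $R^2/\epsilon^2$, the cost of dimension per arm is at least of order $d$ for arm-by-arm guarantees and at least of order $d/m$ for non-adaptive portfolios. For adaptive portfolios it is of order $d/m^2$, after a one-time cost of order $d$.

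Three questions remain open here. Our lower bounds concern worst-case polyhedra and the orthant, and they do not determine the budget for each individual polyhedron. The sub-Gaussian extension restricts the tolerance and loses a logarithm, and we have not shown that either is necessary. Finally, Theorem 1 competes with the $m$ individually best arms, so it does not exploit portfolios that are feasible only because the violations of their members cancel.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online linear optimization via smoothing. *COLT*.

[2] A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. 2006. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. Royal Statistical Society B* 68.

[3] D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Mathematics* 6.

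[4] G. Blanchard, A. Carpentier, and M. Gutzeit. 2018. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic J. Statistics* 12. arXiv:1702.03760.

[5] D. Donoho and J. Tanner. 2005. Neighborliness of randomly projected simplices in high dimensions. *PNAS* 102.

[6] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

[7] X.-Y. Gong and M. Sellke. 2023. Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

[8] O. Grossman and D. Moshkovitz. 2016. Amplification and derandomization without slowdown. *FOCS*.

[9] J. Katz-Samuels and A. Bagherjeiran. 2019. Feasible bidding strategies through pure-exploration bandits.

[10] J. Katz-Samuels and C. Scott. 2018. Feasible arm identification. *ICML*.

[11] E. Kaufmann, O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

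[12] S. Mannor and J. Tsitsiklis. 2004. The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.

[13] G. Qiao and A. Tewari. 2023. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033.

[14] A. Rakhlin, O. Shamir, and K. Sridharan. 2012. Relax and randomize: From value to algorithms. *NeurIPS*.

[15] G. Raskutti, M. Wainwright, and B. Yu. 2010. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR* 11.

[16] X. Shang, H. Shao, and J. Qian. 2020. Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses. arXiv:2010.08061.

[17] R. van Handel. 2025. On the subgaussian comparison theorem. arXiv:2512.18588.

[18] A. Wyner. 1975. The common information of two dependent random variables. *IEEE Trans. Information Theory* 21.

[19] Y. Zhou, X. Chen, and J. Li. 2014. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*.
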